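# Limits of the normal approximation for penalized splines with many knots in the partially linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holland (2017) obtained pointwise asymptotic normality for tensor-product penalized splines with $d$ covariates, $k$ knots per coordinate and a penalty of order $m$. When the penalty determines the amount of smoothing, that result requires both $d<4m$ and $k^d\ln k/n\to0$. We determine how far these two restrictions can be relaxed for a derivative of order $q<2m$ at an interior point. We assume standard moment and smoothness conditions, undersmoothing, and a condition that keeps all leverages of order $o(1/\ln n)$. The robust $t$-statistic is then asymptotically standard normal for all admissible error laws if and only if $d+2q\le4m$ or $k^d/n\to0$. Otherwise normality fails even for Gaussian errors. If $d+2q>4m$, $k^d/n\to\infty$, and the design density and error law are continuous at the point, the estimator has a stable limit of index $d/(d+q-2m)$. In that case, for $m=1$, $q=0$ and suitable two-point errors, nominal 95% intervals have limiting coverage $O(1/d)$. A local residual bootstrap is valid on both sides of the threshold when the error law is continuous at the point.

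*AMS subject classifications:* 62E20, 62G08, 62G09, 62G20

*Keywords:* Semilinear model, Tensor-product splines, Asymptotic normality, Self-normalized sums, Bootstrap

## 1. Introduction

In the partially linear model
$$\mathrm E(y\mid x,z)=x^\top\theta+g(z),\qquad z\in[0,1]^d,$$
confidence intervals for $g$ and its derivatives are usually based on a normal approximation. For penalized splines, a common recommendation is to use many knots and let the penalty do the smoothing. Univariate theory supports this: once there are enough knots, their number does not affect the limit law.

Holland [8] studied the multivariate estimator, with $k_n$ knots per coordinate and a penalty of order $m$ and weight $\lambda_n$. In the many-knot regime $\lambda_nk_n^{2m}/n\to\infty$, Theorem 3 of [8] gives asymptotic normality of a derivative of order $q$ under an undersmoothing condition and the restrictions
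$$d<4m,\qquad k_n^d\ln k_n/n\to0,\qquad k_n^{d+2q}/n\to0. \tag{1}$$
We ask which parts of (1) are needed.

We work in the same regime, at an interior point and with $q<2m$. We assume the regularity, undersmoothing and small-leverage conditions of Section 2, which allow $k_n^d$ to exceed $n$. The heteroskedasticity-robust $t$-statistic turns out to be asymptotically standard normal for all admissible error laws exactly when
$$d+2q\le 4m\qquad\text{or}\qquad k_n^d/n\to0. \tag{2}$$
Thus one can dispense with a bound on the dimension or with a bound on $k_n^d/n$, but not with both.

The reason is the shape of the weights. Put $p=d+q-2m$. When $p>0$, an observation at a small distance $t$ from the evaluation point receives weight roughly proportional to $t^{-p}$, and the knots cut off this singularity at $t\asymp1/k_n$. If $2p>d$, the shortest distances supply most of the variance. If the knots are also as closely spaced as the data, a few observations dominate the estimator, although the bandwidth window contains a diverging number of them.

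Section 2 describes the setting, and Section 3 establishes the role of (2). Under a further continuity assumption, Section 4 identifies the limit when $d+2q>4m$ and $k_n^d/n\to\infty$, gives an example of severe undercoverage, and provides a valid bootstrap. Appendix A contains the proofs.

### 1.1. Related literature

The distinction between few and many knots is due to Claeskens et al. [5], and Huang and Su [12] give general convergence rates. Normal limits for univariate penalized splines with many knots appear in [14,23,25]. Lai and Wang [13] treat bivariate splines, and Cheng and Shang [4] treat partial smoothing splines. Condition (2) holds automatically when $d\le2$ and $q<2m$, so the failure found here needs at least three covariates. For regression splines, Huang [11] proved normality in every dimension when $k_n^d\ln n/n\to0$.

For the related kernel ridge estimator on a Sobolev space of order $m$, Tuo and Zou [22] prove normality of bounded linear functionals. For derivatives, boundedness means $d+2q<2m$. The first alternative in (2) doubles this range and includes its endpoint. For $m=1$ and $q=0$, the critical dimension $d=4$ also appears in upper bounds on the mean squared error of Laplacian smoothing [7]. To our knowledge, neither a necessary and sufficient condition such as (2) nor a stable limit has been published for penalized splines.

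The probabilistic mechanism is classical. Stable laws for power-law fields of random points go back to Holtsmark [9], and the corresponding self-normalized laws to Logan et al. [15]. Power-law weights also occur in regression with deliberately singular kernels [16]. Our main task is to show that the spline weights have this form for arbitrary quasi-uniform knots. We use an interior estimate of the kind introduced for finite elements in [17], and prove it by the compactness method of Avellaneda and Lin [2]. We also use Widman's hole-filling argument [24]. The bootstrap combines local resampling [21] with the coupling argument of Bickel and Freedman [3].

### 1.2. Notation

For a multi-index $\ell$, $|\ell|$ is the sum of its entries. The vector $\nabla^jv$ lists the derivatives $\partial^\ell v$ with $|\ell|=j$, each once. We write $J(u,v)=\int\nabla^mu\cdot\nabla^mv$, and $L=(-1)^m\sum_{|j|=m}\partial^{2j}$ for the associated elliptic operator. The open ball with center $t$ and radius $R$ is $B_R(t)$, and $B_R=B_R(0)$. Positive constants $c,C$ do not depend on $n$ and may change between lines. For nonnegative variables, $X_n\gtrsim_pY_n$ means $Y_n/X_n=O_p(1)$.

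## 2. Model, estimator, and assumptions

We observe
$$y_i=x_i^\top\theta+g(z_i)+\varepsilon_i,\qquad x_i=h(z_i)+\nu_i,\qquad i=1,\dots,n,$$
where $\mathrm E(\varepsilon_i\mid x_i,z_i)=0$ and $\mathrm E(\nu_i\mid z_i)=0$. Let $\sigma^2(x,z)$ be the conditional variance of $\varepsilon_i$, and let $F_z$ be its conditional law given $z_i=z$. Throughout, $z_0$ is a fixed interior point of $\mathcal Z=[0,1]^d$, and $\ell$ is a fixed multi-index with $q=|\ell|<2m$. We put $p=d+q-2m$, so that $p<d$. The inequality $d+2q\le4m$ is equivalent to $2p\le d$.

Let $\mathbf p_n(z)$ be the tensor-product B-spline basis of order $r$. Let $\mathbf P$ be the matrix with rows $\mathbf p_n(z_i)^\top$, and let $\mathbf D$ be the Gram matrix of the basis for $J$ on $\mathcal Z$. Set $\mathbf R=\mathbf P(\mathbf P^\top\mathbf P+\lambda_n\mathbf D)^-\mathbf P^\top$. The estimators of [8] are
$$\hat\theta=\{\mathbf X^\top(\mathbf I-\mathbf R)^2\mathbf X\}^-\mathbf X^\top(\mathbf I-\mathbf R)^2\mathbf y,\qquad 
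\hat g(z)=\mathbf p_n(z)^\top(\mathbf P^\top\mathbf P+\lambda_n\mathbf D)^-\mathbf P^\top(\mathbf y-\mathbf X\hat\theta).$$
Define the weights and residuals
$$\omega_i=\partial^\ell\mathbf p_n(z_0)^\top(\mathbf P^\top\mathbf P+\lambda_n\mathbf D)^-\mathbf p_n(z_i),\qquad \hat\varepsilon_i=y_i-x_i^\top\hat\theta-\hat g(z_i).$$
The estimation error, the variance used in [8], and its plug-in estimator are
$$\Delta_n=\partial^\ell\hat g(z_0)-\partial^\ell g(z_0),\qquad W_n=\sum_i\omega_i^2\sigma^2(x_i,z_i),\qquad \hat W_n=\sum_i\omega_i^2\hat\varepsilon_i^2 .$$
We study $T_n=\Delta_n/\sqrt{W_n}$ and $\hat T_n=\Delta_n/\sqrt{\hat W_n}$.

**Assumption 1.**

(a) The observations are i.i.d., and $z_i$ has a density $f$ on $\mathcal Z$ with $c\le f\le C$.

(b) $\mathrm E(\varepsilon_i^4\mid x_i,z_i)\le C$ and $\mathrm E(|\nu_i|^4\mid z_i)\le C$. Both $\sigma^2(x,z)$ and the smallest eigenvalue of $\mathrm E(\nu_i\nu_i^\top\mid z_i)$ are at least $c$.

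(c) $g\in\mathcal C^\beta(\mathcal Z)$ and $h\in\mathcal C^{\beta-m}(\mathcal Z)$ for an integer $\beta$ with $\max(m,q)\le\beta\le\min(2m,r-2)$.

The bandwidth implied by the penalty is $b_n=(\lambda_n/n)^{1/(2m)}$. Put
$$\kappa_n=\begin{cases}1,&d<2m,\\ \ln(k_nb_n),&d=2m,\\ (k_nb_n)^{d-2m},&d>2m,\end{cases}\qquad\qquad \tau_n=\frac{\kappa_n}{nb_n^d}.$$

**Assumption 2.**

(a) The knots are simple, all their spacings lie in $[c/k_n,C/k_n]$, and $k_nb_n\to\infty$.

(b) $nb_n^{2\beta+d}\to0$.

(c) $\tau_n\ln n\to0$.

Part (a) is the many-knot regime, and part (b) is undersmoothing. Part (c) is a leverage condition, since we show that $\max_i\mathbf R_{ii}=O_p(\tau_n)$. It places no upper bound on $k_n$ when $d<2m$. For every $d$ and $m$, Assumption 2 holds with $b_n=n^{-1/(d+1)}$ and $k_n\asymp n^{1/d}(\ln n)^a$ for any real $a$. Hence $k_n^d/n$ may vanish, stay of order one, or diverge.

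## 3. A necessary and sufficient condition for asymptotic normality

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. If $d+2q\le4m$ or $k_n^d/n\to0$, then*
$$T_n\to_d\mathcal N(0,1),\qquad \hat W_n/W_n\to_p1,\qquad \hat T_n\to_d\mathcal N(0,1).$$

The next theorem shows that no other tuning sequence allowed by Assumption 2 can be added.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $d+2q>4m$, and $\limsup_n k_n^d/n>0$.*

(a) *If $F_z$ is symmetric for every $z$, then $\hat T_n$ does not converge in distribution to $\mathcal N(0,1)$.*

(b) *If $\varepsilon_i$ is bounded and independent of $(x_i,z_i)$, and $\mathrm E\varepsilon_i^4\ne3(\mathrm E\varepsilon_i^2)^2$, then $T_n$ does not converge in distribution to $\mathcal N(0,1)$.*

Part (a) includes homoskedastic Gaussian errors with a uniform design and $g=0$. The failure is therefore not caused by bias or by heavy-tailed data.

**Remark 1.** For $q\le m$, the hypotheses of [8, Theorem 3(iii)] imply Assumptions 1 and 2 with $\beta=m$. Indeed, $\tau_n\le k_n^d/n$ eventually, and $k_n^d\ln k_n/n\to0$ implies $k_n^d\ln n/n\to0$. The undersmoothing condition there implies $nb_n^{2m+d}(k_nb_n)^{4m-d}\to0$, which gives Assumption 2(b). At interior points and for such $q$, Theorem 1 thus contains that result. It also establishes consistency of $\hat W_n$ in ratio form, which is what studentization requires.

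**Remark 2.** Consider cubic splines with $m=\beta=2$. Normality holds for all tuning sequences in Assumption 2 exactly up to $d=8$ for the function, $d=6$ for first derivatives, and $d=4$ for second derivatives.

**Remark 3.** We do not claim that Assumption 2(c) is necessary, and we do not treat boundary points or $q\ge2m$.

## 4. Inference outside the normal range

This section uses one more condition.

**Assumption 3.** (a) The map $z\mapsto F_z$ is weakly continuous at $z_0$. (b) The density $f$ is continuous at $z_0$.

### 4.1. Stable limits and undercoverage

For $0<p<d$, let $\Phi$ be the inverse Fourier transform of $(-\mathrm i\xi)^\ell/\sum_{|j|=m}\xi^{2j}$. It is a nonzero, locally integrable function, smooth away from the origin and homogeneous of degree $-p$ [10, Section 7.1]. It satisfies
$$\int\Phi\,L\psi=\partial^\ell\psi(0)\qquad\text{for all }\psi\in\mathcal C_c^\infty(\mathbb R^d).$$

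Suppose $2p>d$. Let $\{(u_j,\epsilon_j)\}$ be a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $f(z_0)\,du\otimes F_{z_0}$, and set
$$U=\lim_{R\to\infty}\sum_{|u_j|\le R}\Phi(u_j)\epsilon_j,\qquad V=\sum_j\Phi(u_j)^2\epsilon_j^2 .$$
Both exist because $\Phi$ is square integrable outside $B_1$ and the $\epsilon_j$ are centered with finite variance.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $d+2q>4m$, and $k_n^d/n\to\infty$. Put $A_n=\lambda_nn^{-p/d}$. Then*
$$(A_n\Delta_n,\;A_n^2\hat W_n)\to_d(U,V),\qquad \hat T_n\to_dU/\sqrt V .$$
*The variable $U$ is centered and stable of index $\alpha=d/p\in(1,2)$. Its Lévy measure gives masses $c_+x^{-\alpha}$ to $(x,\infty)$ and $c_-x^{-\alpha}$ to $(-\infty,-x)$, where*
$$c_\pm=\frac{f(z_0)}d\int_{|u|=1}\mathrm E\{\Phi(u)\epsilon\}_\pm^\alpha\,dS(u),\qquad \epsilon\sim F_{z_0}.$$
*The law of $U/\sqrt V$ is not $\mathcal N(0,1)$ for any admissible $F_{z_0}$.*

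With skewed errors and many covariates, the resulting loss of coverage can be almost complete.

**Corollary 1.** *In Theorem 3, let $m=1$, $q=0$ and $d\ge5$. Let $\varepsilon_i+\varpi$ be Bernoulli with parameter $\varpi$, independent of $(x_i,z_i)$. For every critical value $t>0$,*
$$\limsup_{\varpi\downarrow0}\ \limsup_{n\to\infty}\ \Pr(|\hat T_n|\le t)\le\frac{4(1+t)}{\sqrt{d(d-4)}} .$$

For each $d\ge5$, some fixed two-point error law therefore gives the interval $\hat g(z_0)\pm1.96\hat W_n^{1/2}$ limiting coverage at most $12/\sqrt{d(d-4)}$.

### 4.2. Bootstrap intervals

Holland [8, Section 5] suggests the bootstrap as an alternative to plug-in standard errors. The wild bootstrap based on $|\sum_i\omega_i\hat\varepsilon_i\zeta_i|$, with independent multipliers of mean zero and variance one, does not repair this example. By Chebyshev's inequality its 95% critical value is at most $(20\hat W_n)^{1/2}$, so Corollary 1 applies with $t=\sqrt{20}$.

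Resampling nearby residuals does work. Let $\hat F$ be the empirical law of $\{\hat\varepsilon_i:|z_i-z_0|<b_n\}$, shifted to have mean zero. Draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from $\hat F$. Let $\hat c_\zeta$ be the $\zeta$-quantile of $\sum_i\omega_i\varepsilon_i^*$ given the data.

**Theorem 4.** *Suppose Assumptions 1, 2 and 3(a) hold. Whether or not (2) holds, for $0<\zeta<\zeta'<1$,*
$$\Pr\{\partial^\ell\hat g(z_0)-\hat c_{\zeta'}\le\partial^\ell g(z_0)\le\partial^\ell\hat g(z_0)-\hat c_\zeta\}\to\zeta'-\zeta .$$

## Appendix A

Assumptions 1 and 2 are in force, $n$ is large, and we omit most subscripts $n$. All statements remain valid along subsequences.

**Rescaling.** Put
$$N=nb^d,\qquad \eta=\frac1{kb},\qquad t_i=\frac{z_i-z_0}{b},\qquad \Omega=\frac{\mathcal Z-z_0}{b}.$$
Then $N\to\infty$, $b\to0$, $\eta\to0$ and $N\eta^d=n/k^d$. Let $S$ be the rescaled spline space on $\Omega$. Its knot cells have sides of order $\eta$. Let $S(R)$ consist of its members supported in $B_R$. From now on $J$ is computed on $\Omega$, and $\|\cdot\|$ denotes the $H^m(\Omega)$ norm.

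Define $\mu_n=N^{-1}\sum_i\delta_{t_i}$ and its mean $\mu(dt)=f(z_0+bt)\,dt$. Set
$$a_n(u,v)=\mu_n(uv)+J(u,v),\qquad a(u,v)=\mu(uv)+J(u,v).$$
Tiling $\Omega$ by cubes with side in $[1,2]$ shows that $a(v,v)\asymp\|v\|^2$ and that Sobolev constants are uniform in $n$. The spline $\hat s$ fitted to responses $Y_i$ solves $a_n(\hat s,v)=N^{-1}\sum_iY_iv(t_i)$ for all $v\in S$. Consequently, when $a_n$ is positive definite on $S$,
$$\omega_i=\frac{w(t_i)}{Nb^q},\qquad \mathbf R_{ij}=\frac{K_i(t_j)}N, \tag{A.1}$$
where $w,K_i\in S$ satisfy $a_n(w,v)=\partial^\ell v(0)$ and $a_n(K_i,v)=v(t_i)$ for all $v\in S$.

**Spline facts.** There is a local $L^s$-stable projector $\Pi:L^1(\Omega)\to S$ [20, Chapter 12]. On a knot cell $Q$, $\Pi v$ depends only on the values of $v$ in a box $\tilde Q\supset Q$ with sides of order $\eta$. Polynomial approximation on $\tilde Q$ gives
$$\|\nabla^j(v-\Pi v)\|_{L^s(Q)}\le C\eta^{j'-j}\|\nabla^{j'}v\|_{L^s(\tilde Q)},\qquad 0\le j\le j'\le r,\quad 1\le s\le\infty. \tag{A.2}$$
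We cut off a spline $v$ by forming $\Pi(\chi v)$ with $\chi$ smooth. This equals $v$ on $Q$ if $\chi=1$ on $\tilde Q$, and vanishes on $Q$ if $\chi=0$ on $\tilde Q$.

For $v\in S$ we have the inverse inequality $\|\nabla^jv\|_{L^\infty(Q)}\le C\eta^{-j-d/s}\|v\|_{L^s(Q)}$. Together with the Sobolev embeddings [1], it yields
$$\|v\|_\infty^2\le C\kappa\|v\|^2,\qquad v\in S. \tag{A.3}$$
For $d<2m$ take $s=\infty$, and for $d>2m$ take $s=2d/(d-2m)$. For $d=2m$ use $\|v\|_{L^s}\le C\sqrt s\,\|v\|$ with $s=2+\ln(1/\eta)$.

Finally, put $\bar s=2+2/d$ and $\gamma=d/2-d/\bar s>0$. Then $H^1$ embeds in $L^{\bar s}$.

### A.1. Preliminary lemmas

The first lemma compares the empirical and population forms.

**Lemma 1.** *The event $\mathcal E_n=\{a(v,v)/2\le a_n(v,v)\le2a(v,v)\text{ for all }v\in S\}$ has probability tending to one. For nonrandom $u\in L^2(\Omega)$,*
$$\mathrm E\sup_{v\in S,\ \|v\|\le1}|(\mu_n-\mu)(uv)|^2\le C\tau\|u\|_{L^2}^2. \tag{A.4}$$

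*Proof.* Let $(\psi_j)$ be an $a$-orthonormal basis of $S$. By (A.3), $\sum_j\psi_j^2\le C\kappa$. The left side of (A.4) is at most
$$C\sum_j\mathrm{Var}\,\mu_n(u\psi_j)\le CN^{-1}\mu\Big(u^2\sum_j\psi_j^2\Big)\le C\tau\|u\|_{L^2}^2.$$

Lemma 1 of Oliveira [18] states that i.i.d. vectors of any dimension with $|Y_i|\le M$ and $\|\mathrm EY_iY_i^\top\|_{\rm op}\le1$ satisfy
$$\Pr\Big(\Big\|\frac1n\sum_iY_iY_i^\top-\mathrm EY_1Y_1^\top\Big\|_{\rm op}\ge t\Big)\le4n^2\exp\Big\{-\frac{nt^2}{M^2(16+8t)}\Big\}.$$
Take $Y_i=\sqrt{n/N}\,(\psi_j(t_i))_j$, $M^2=Cn\tau$ and $t=1/2$, and use Assumption 2(c). ∎

The event $\mathcal E_n$ depends only on $\mathbf Z=(z_1,\dots,z_n)$, and we work on it from now on. The next two lemmas are deterministic. Call $u\in S$ *discretely harmonic in $B_R$* if $J(u,v)=0$ for all $v\in S(R)$. Write
$$[u]_R^2=\sum_{j\le m}R^{2j-d}\|\nabla^ju\|^2_{L^2(B_R)}.$$

**Lemma 2.** *There is $K_0\ge1$ such that, if $K_0\eta\le R\le1$ and $u$ is discretely harmonic in $B_R$, then $|\partial^\ell u(0)|\le CR^{-q}[u]_R$.*

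*Proof. Step 1: compactness.* Consider splines $u_j$ on meshes whose sizes tend to zero, with bounded mesh ratio. Suppose they are discretely harmonic in $B_1$ and $[u_j]_1\le1$. We claim that a subsequence converges in $H^m(B_{1/2})$ to a function $u$ with $Lu=0$ in $B_1$ and $[u]_1\le1$.

Take a weak limit $u$ in $H^m(B_1)$. For $\psi\in\mathcal C_c^\infty(B_1)$, (A.2) gives $J(u,\psi)=\lim J(u_j,\Pi\psi)=0$. Thus $Lu=0$, and $u$ is smooth in $B_1$. Extend $u$ by zero and put $v_j=u_j-\Pi u$, with $\Pi$ the projector of the $j$th mesh. On $B_{7/8}$ we have $\Pi u\to u$ in $H^m$. Hence $v_j\to0$ there, weakly in $H^m$ and strongly in $H^{m-1}$.

Fix $M$ and divide $B_{3/4}\setminus B_{1/2}$ into $M$ shells of equal width. For each $j$, one shell $\mathcal A$ satisfies $\|\nabla^mv_j\|_{L^2(\mathcal A)}^2\le C/M$. Let $\chi$ be a radial cutoff that falls from one to zero in the middle third of $\mathcal A$, and put $\tilde v_j=\Pi(\chi v_j)$. Since $J(u_j,\tilde v_j)=J(u,\tilde v_j)=0$,
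$$J(v_j,\tilde v_j)=J(u-\Pi u,\tilde v_j)\to0 .$$
The function $\tilde v_j$ equals $v_j$ on the ball enclosed by $\mathcal A$ and vanishes beyond $\mathcal A$. By (A.2) and the Leibniz rule,
$$\|\nabla^m\tilde v_j\|_{L^2(\mathcal A)}\le C\|\nabla^mv_j\|_{L^2(\mathcal A)}+o(1),$$
with $C$ independent of $M$. Therefore $\limsup_j\|\nabla^mv_j\|_{L^2(B_{1/2})}^2\le C/M$. Letting $M\to\infty$ proves the claim.

*Step 2: one change of scale.* Suppose $Lu=0$ in $B_1$ and $[u]_1\le1$. Let $\pi$ be the Taylor polynomial of $u$ at zero of degree $q$. Interior elliptic regularity gives $|\partial^\ell\pi|\le C_1$ and $[u-\pi]_\vartheta\le C_1\vartheta^{q+1}$ for $\vartheta\le1/4$. Fix such a $\vartheta$ with $C_1\vartheta^{1/2}<1$.

There is then a $K_0$ with the following property. If $K_0\eta\le R\le1$ and $u$ is discretely harmonic in $B_R$, some polynomial $\pi$ of degree at most $q$ satisfies
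$$[u-\pi]_{\vartheta R}\le\vartheta^{q+1/2}[u]_R,\qquad |\partial^\ell\pi|\le C_1R^{-q}[u]_R. \tag{A.5}$$
Otherwise there would be counterexamples with $\eta/R\to0$. Rescaled to $R=1$ and $[u]_1=1$, they would contradict Step 1. Enlarge $K_0$ so that $B_{\vartheta K_0\eta}$ contains a knot cell containing zero.

*Step 3: iteration.* Because $q<\min(r,2m)$, the polynomial $\pi$ belongs to $S$ and is discretely harmonic. So is $u-\pi$. Apply (A.5) successively at the radii $\vartheta^iR$ for as long as they are at least $K_0\eta$. The $i$th polynomial has $|\partial^\ell\pi_i|\le C_1\vartheta^{i/2}R^{-q}[u]_R$. The final remainder $u'$ has $[u']_{R'}\le(R'/R)^q[u]_R$ at a radius $R'\in[\vartheta K_0\eta,K_0\eta)$. The inverse inequality gives $|\partial^\ell u'(0)|\le CR^{-q}[u]_R$. Adding these bounds proves the lemma. ∎

Define $\phi\in S(1)$ by $J(\phi,v)=\partial^\ell v(0)$ for all $v\in S(1)$, and extend it by zero to $\mathbb R^d$. It will be the singular part of $w$. Sums over $R$ below run over the numbers $2^{-j}$ in $[K_0\eta,1]$.

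**Lemma 3.**

(a) *We have $\phi=\sum_R\phi_R$, where $\phi_R\in S(R)$ and*
$$\|\nabla^m\phi_R\|_{L^2}\le CR^{d/2-p-m},\qquad \|\phi_R\|_{L^s}\le CR^{d/s-p}\quad(1\le s\le\bar s).$$

(b) *For all $v\in S$, $|J(\phi,v)-\partial^\ell v(0)|\le C\|v\|$.*

(c) *Let $2p\ge d$, $\rho\to0$ and $\rho/\eta\to\infty$. Then $\phi^\rho(u)=\rho^p\phi(\rho u)$ converges to $\Phi$ in $L^1_{\rm loc}(\mathbb R^d)$. If $2p>d$, it also converges in $L^2(\mathbb R^d\setminus B_1)$.*

(d) *Let $2p\ge d$. There are $K_1,c>0$ such that, whenever $K_1\eta\le\rho\le1/K_1$, the set*
$$E_\rho=\{t:\rho<|t|\le2\rho,\ |\phi(t)|\ge c\rho^{-p}\}$$
*has volume at least $c\rho^d$.*

*Proof.* (a) Let $G_R\in S(R)$ satisfy $J(G_R,v)=\partial^\ell v(0)$ on $S(R)$. Put $\phi_R=G_R-G_{R/2}$, except that $\phi_R=G_R$ at the smallest radius. At the other radii, $\phi_R$ is discretely harmonic in $B_{R/2}$. Use Lemma 2, or the inverse inequality at the smallest radius, and then Friedrichs' inequality:
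$$J(\phi_R,\phi_R)=\partial^\ell\phi_R(0)\le CR^{-q}[\phi_R]_R\le CR^{m-q-d/2}J(\phi_R,\phi_R)^{1/2}.$$
Since $m-q-d/2=d/2-p-m$, this gives the first bound and $[\phi_R]_R\le CR^{-p}$. The Sobolev and Hölder inequalities give the second bound.

(b) Choose a cutoff $\tilde v\in S(1)$ with $\tilde v=v$ on $B_{1/4}$ and $\|\tilde v\|\le C\|v\|$. The difference in question is $J(\phi,v-\tilde v)$, to which only the pieces with $R>1/4$ contribute.

(c) After rescaling, the mesh size is $\eta'=\eta/\rho\to0$, and the pieces of $\phi^\rho$ satisfy (a) with radii $R'=R/\rho$. Moreover, $J(\phi^\rho,v)=\partial^\ell v(0)$ for rescaled splines $v$ supported in $B_{1/\rho}$.

Fix $1<s<d/p$. The pieces with $R'\le1$ have a sum bounded in $L^s$, and those with $R'>1$ have a sum bounded in $L^{\bar s}$. The total is bounded in $H^m$ on every fixed annulus. Every subsequence therefore has a further subsequence that converges in $L^2_{\rm loc}(\mathbb R^d\setminus\{0\})$ and in $L^1_{\rm loc}(\mathbb R^d)$, with a limit $\tilde\Phi\in L^s+L^{\bar s}$.

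For $\psi\in\mathcal C_c^\infty$, (A.2) and (a) give $\partial^\ell\Pi\psi(0)\to\partial^\ell\psi(0)$ and
$$|J(\phi^\rho,\psi-\Pi\psi)|\le C_\psi(\eta')^{r-m}\Big\{1+\sum_{R'\le1}(R')^{m-q}\Big\}\to0, \tag{A.6}$$
because $r>\max(m,q)$. Thus $\int\tilde\Phi\,L\psi=\partial^\ell\psi(0)$, and so $L(\tilde\Phi-\Phi)=0$. The symbol of $L$ vanishes only at zero, so $\tilde\Phi-\Phi$ is a polynomial. It lies in $L^s+L^{\bar s}$ and hence vanishes. If $2p>d$, the tail bound $\|\phi^\rho\|_{L^2(|u|>M)}\le CM^{d/2-p}$ from (a) gives the remaining assertion.

(d) Choose $c$ so that $\{1<|u|\le2,\ |\Phi(u)|\ge2c\}$ has volume at least $2c$. If no $K_1$ worked, there would be a sequence contradicting (c). ∎

We now return to the random weights. Put $e=w-\phi$, $\delta=\max(\eta,N^{-1/d})$, and
$$\Lambda=\begin{cases}1,&2p<d,\\ \{\ln(1/\delta)\}^{1/2},&2p=d,\\ \delta^{d/2-p},&2p>d.\end{cases}$$
Write $|\omega|^2=\sum_i\omega_i^2$ and $\bar\omega_i=\omega_i/|\omega|$, with $\bar\omega_i=n^{-1/2}$ if $|\omega|=0$.

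**Lemma 4.**

(a) *If $2p<d$, then $\|e\|=O_p(1)$. If $2p\ge d$, then $\|e\|=o_p(\Lambda)$.*

(b) *We have $\mu_n(w^2)\gtrsim_p\Lambda^2$. If $2p>d$, then also $\mu_n(w^2)=O_p(\Lambda^2)$.*

(c) *If (2) holds, then $\max_i|\bar\omega_i|\to_p0$.*

(d) *If $2p>d$ and $\liminf k^d/n>0$, then for each fixed $j$ the $j$th largest of the $|\bar\omega_i|$ is $\gtrsim_p1$.*

*Proof.* (a) For $v\in S$,
$$a_n(e,v)=\{\partial^\ell v(0)-J(\phi,v)\}-\sum_R\mu_n(\phi_Rv).$$
We bound the supremum of the right side over $\|v\|\le1$. Lemma 3(b) bounds the first term by $C$.

Radii $R<\delta$ occur only when $\delta=N^{-1/d}$. By (A.3), they contribute at most $C\sqrt\kappa\sum_{R<\delta}\mu_n|\phi_R|$. This has mean at most $C\sqrt\kappa\,\delta^{d-p}=C\sqrt\tau\,\delta^{d/2-p}$.

For $R\ge\delta$, Hölder's inequality and $\|v\|_{L^{\bar s}}\le C$ give $|\mu(\phi_Rv)|\le CR^{\gamma+d/2-p}$, and (A.4) controls $(\mu_n-\mu)(\phi_Rv)$. Adding expectations,
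$$\|e\|=O_p\Big\{1+\sqrt\tau\,\delta^{d/2-p}+\sum_{R\ge\delta}(R^\gamma+\sqrt\tau)R^{d/2-p}\Big\}.$$
This proves (a). When $2p=d$, we use $\tau\ln(1/\delta)\le\tau\ln n\to0$.

(b) Suppose first that $2p<d$, so that $\|\phi\|_{L^2}\le C$. Fix $\psi\in\mathcal C_c^\infty(B_{1/2})$ with $\partial^\ell\psi(0)=1$. Put $v=\Pi\psi$ and $u(t)=L\psi(t)/f(z_0+bt)$. By (a) and the estimate (A.6) with $\rho=1$,
$$J(w,v)=J(w,\psi)+o_p(1)=\mu(wu)+o_p(1).$$
Also $\mathrm{Var}\,\mu_n(\phi u)\le C/N$, and $(\mu_n-\mu)(eu)=o_p(1)$ by (A.4). Hence
$$1+o(1)=a_n(w,v)=\mu_n\{w(u+v)\}+o_p(1).$$
Since $\mu_n\{(u+v)^2\}=O_p(1)$, the Cauchy–Schwarz inequality gives the lower bound.

If $2p\ge d$, then $\mu_n(e^2)\le C\|e\|^2=o_p(\Lambda^2)$, so we may replace $w$ by $\phi$. The number of $t_i$ in $E_\rho$ is binomial. By Lemma 3(d) and Chebyshev's inequality,
$$\Pr(\#\{i:t_i\in E_\rho\}\ge cN\rho^d)\ge1-C/(N\rho^d). \tag{A.7}$$
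On this event, $E_\rho$ contributes at least $c\rho^{d-2p}$ to $\mu_n(\phi^2)$. For $2p=d$, sum over dyadic $\rho\in[\delta^{1/2},1/K_1]$; the total failure probability is $O(N^{-1/2})$. For $2p>d$, take $\rho=K\delta$ with $K$ large and fixed; the failure probability is at most $CK^{-d}$. This proves the lower bound.

Fix $\epsilon\in(0,1)$. With probability at least $1-C\epsilon^d$, no $t_i$ lies in $B_{\epsilon N^{-1/d}}$. In that case
$$\phi(t_i)=\sum_{R\ge\epsilon\delta}\phi_R(t_i)\qquad\text{for all }i. \tag{A.8}$$
Since $\mathrm E\,\mu_n(\phi_R^2)^{1/2}\le CR^{d/2-p}$, the upper bound for $2p>d$ follows.

(c) By (A.3) and (a), $\max_i|e(t_i)|=o_p(\sqrt N\Lambda)$ in all cases. Next,
$$\mathrm E\max_i|\phi_R(t_i)|\le CN^{1/\bar s}\|\phi_R\|_{L^{\bar s}}\le C\sqrt N\,(NR^d)^{-\gamma/d}R^{d/2-p}.$$
Sum over $R\ge\epsilon\delta$ and divide by $\sqrt N$. If $2p<d$, the result tends to zero by dominated convergence. If $2p\ge d$, it is at most $C_\epsilon(N\delta^d)^{-\gamma/d}\delta^{d/2-p}$. Because $N\delta^d=\max(1,n/k^d)$, this is $o(\Lambda)$ when $2p=d$ or $k^d/n\to0$. Now use (A.8) and (b).

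(d) Here $N\delta^d\asymp1$. Thus $\sum_iw(t_i)^2=O_p(\delta^{-2p})$ and $\max_i|e(t_i)|=o_p(\delta^{-p})$. By (A.7), with probability at least $1-CK^{-d}$, at least $cK^d$ indices satisfy $|\phi(t_i)|\ge c(K\delta)^{-p}$. Since $K$ can be arbitrarily large, (d) follows. ∎

The last two lemmas control the bias and the residuals.

**Lemma 5.** *Let $t\in\Omega$. Suppose $u\in S$ satisfies $a_n(u,v)=0$ whenever $v\in S$ vanishes on $B_1(t)\cap\Omega$. On $\mathcal E_n$, for all $j\ge0$,*
$$\|u\|^2_{H^m(\Omega\setminus B_j(t))}+\mu_n(u^2\mathbb 1_{\Omega\setminus B_j(t)})\le C\exp(-cj)\|u\|^2, \tag{A.9}$$
$$\mu_n\{|u|(1+|\cdot-t|)^\beta\}\le C\|u\|. \tag{A.10}$$
*If also $\mathrm{dist}(t,\partial\Omega)\ge c_0/b$ for a fixed $c_0>0$, every polynomial $\pi$ of degree less than $2m$ satisfies*
$$|J(u,\pi)|\le C\exp(-c/b)\,\|u\|\,\|\nabla^m\pi\|_{L^2(\Omega)}. \tag{A.11}$$

*Proof.* Let $M(j)=\|u\|^2_{H^m(\Omega\setminus B_j(t))}$, and take $j\ge1$. Cut off $u$ to obtain $v\in S$ that vanishes on $B_{j+1}(t)$ and equals $u$ outside $B_{j+2}(t)$. Cut off $v-u$ to obtain $v'\in S$ that vanishes on $B_j(t)$ and equals $v-u$ outside $B_{j+1}(t)$. With cutoffs that vary in the middle thirds of these shells, (A.2) gives $\|v'\|^2\le C\{M(j)-M(j+2)\}$.

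We have $a_n(v,v)=a_n(v-u,v)=a_n(v',v)$, so $\|v\|\le C\|v'\|$. Therefore
$$M(j+2)\le\|v\|^2\le C\{M(j)-M(j+2)\},$$
and $M$ decays geometrically. Also $\mu_n(u^2\mathbb 1_{\Omega\setminus B_{j+2}(t)})\le a_n(v,v)\le CM(j)$. This proves (A.9).

Applying $\mu_n(v^2)\le C\|v\|^2$ to a cutoff of the constant one gives $\mu_n(B_j(t))\le Cj^d$ for $j\ge1$. The Cauchy–Schwarz inequality on successive shells then gives (A.10).

For (A.11), take a smooth $\chi$ with bounded derivatives, compactly supported in the interior of $\Omega$ and equal to one on $B_{c_0/(2b)}(t)$. Then $J(\chi u,\pi)=\int\chi u\,L\pi=0$, and (A.9) bounds $J((1-\chi)u,\pi)$. ∎

**Lemma 6.** *For each fixed $\epsilon>0$,*
$$\sum_i\bar\omega_i^2\mathbb 1(|z_i-z_0|>\epsilon)=O_p\{\exp(-c\epsilon/b)\}. \tag{A.12}$$
*Moreover,*
$$\frac{\Delta_n}{|\omega|}=\sum_i\bar\omega_i\varepsilon_i+o_p(1),\qquad \frac{\hat W_n}{|\omega|^2}=\sum_i\bar\omega_i^2\varepsilon_i^2+o_p(1). \tag{A.13}$$
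*The average of $(\hat\varepsilon_i-\varepsilon_i)^2$ over $\{i:|t_i|<1\}$ is $o_p(1)$.*

*Proof.* Lemma 5 applies to $e$ with $t=0$ and to $K_i$ with $t=t_i$. Since $w=e$ outside $B_1$, (A.12) follows from (A.9) and Lemma 4(a,b). By (A.3), $\|K_i\|\le C\sqrt\kappa$ and $\mathbf R_{ii}\le C\tau$. Note also that $0\le\mathbf R\le\mathbf I$.

*The parametric component.* Let $u\in\mathcal C^j(\mathcal Z)$ with $0\le j\le m$, and let $\mathbf u=(u(z_i))_i$. Then $|(\mathbf I-\mathbf R)\mathbf u|^2$ is at most the minimum of the penalized criterion for the responses $\mathbf u$. In the original coordinates, mollify an extension of $u$ at scale $b$, with a kernel whose moments of orders $1,\dots,m$ vanish, and apply $\Pi$. This gives a spline within $Cb^j$ of $u$ whose $m$th derivatives are bounded by $Cb^{j-m}$. Hence
$$|(\mathbf I-\mathbf R)\mathbf u|^2\le Cnb^{2j}.$$

Put $\mathbf M=(\mathbf I-\mathbf R)^2$, $\mathbf G=(g(z_i))_i$ and $\mathbf X=\mathbf H+\boldsymbol\nu$, where $\mathbf H$ has rows $h(z_i)^\top$. Since $0\le\mathbf I-\mathbf M\le2\mathbf R$, we have $\boldsymbol\nu^\top\mathbf M\boldsymbol\nu/n=\boldsymbol\nu^\top\boldsymbol\nu/n+O_p(\tau)$. Conditional variances show that $\mathbf H^\top\mathbf M\boldsymbol\nu$, $\boldsymbol\nu^\top\mathbf M\mathbf G$ and $\mathbf X^\top\mathbf M\boldsymbol\varepsilon$ are $O_p(\sqrt n)$. As $\mathbf H^\top\mathbf M\mathbf H\ge0$, the inverse of $\mathbf X^\top\mathbf M\mathbf X/n$ is $O_p(1)$. The last display, with $j=\beta-m$ for $h$ and $j=m$ for $g$, gives $|\mathbf H^\top\mathbf M\mathbf G|\le Cnb^\beta$. By Assumption 2(b),
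$$\hat\theta-\theta=O_p(n^{-1/2}+b^\beta)=o_p(N^{-1/2}). \tag{A.14}$$

*The estimation error.* Write $g_b(t)=g(z_0+bt)$. By (A.1),
$$b^q\Big(\Delta_n-\sum_i\omega_i\varepsilon_i\Big)=\{\mu_n(wg_b)-\partial^\ell g_b(0)\}-\frac1N\sum_iw(t_i)x_i^\top(\hat\theta-\theta). \tag{A.15}$$
Since $p<d$, we have $\|\phi\|_{L^1}\le C$. Thus (A.10) gives $\mu_n\{|w|(1+|\cdot|)^\beta\}=O_p(\Lambda)$.

Let $\pi\in S$ be the Taylor polynomial of $g_b$ at zero of degree $\min(\beta,2m-1)$, which is at least $q$. Then $|g_b(t)-\pi(t)|\le Cb^\beta|t|^\beta$ and $\|\nabla^m\pi\|_{L^2(\Omega)}\le Cb^{m-d/2}$. Because $J(\phi,\pi)=0$, (A.11) gives
$$\mu_n(wg_b)-\partial^\ell g_b(0)=\mu_n\{w(g_b-\pi)\}-J(e,\pi)=O_p(b^\beta\Lambda).$$
Conditioning on $\mathbf Z$ shows that $N^{-1}\sum_i|w(t_i)||x_i|=O_p(\Lambda)$. So (A.15) is $o_p(N^{-1/2}\Lambda)$. On the other hand, $b^q|\omega|=\{\mu_n(w^2)/N\}^{1/2}\gtrsim_pN^{-1/2}\Lambda$. This proves the first part of (A.13).

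*The residuals.* We have
$$\hat{\boldsymbol\varepsilon}-\boldsymbol\varepsilon=-\mathbf R\boldsymbol\varepsilon+(\mathbf I-\mathbf R)\mathbf G-(\mathbf I-\mathbf R)\mathbf X(\hat\theta-\theta).$$
Call $i$ *near* if $|z_i-z_0|\le\mathrm{dist}(z_0,\partial\mathcal Z)/2$. For near $i$, the Taylor argument at $t_i$, with $K_i$ in place of $w$, gives $|\{(\mathbf I-\mathbf R)\mathbf G\}_i|\le C\sqrt\kappa\,b^\beta$. By (A.10), $\sum_j|\mathbf R_{ij}|\le C\sqrt\kappa$. Hence the $i$th row of $(\mathbf I-\mathbf R)\mathbf X$ has second moment at most $C\kappa$ given $\mathbf Z$. Finally, $\mathrm E\{(\mathbf R\boldsymbol\varepsilon)_i^2\mid\mathbf Z\}\le C(\mathbf R^2)_{ii}\le C\tau$.

Any average of $(\hat\varepsilon_i-\varepsilon_i)^2$ over near indices, with $\mathbf Z$-measurable weights, is therefore
$$O_p(\tau+\kappa b^{2\beta}+\kappa|\hat\theta-\theta|^2).$$
This is $o_p(1)$ by (A.14) and $\kappa=\tau N$, which proves the last assertion of the lemma. For the other indices, combine (A.12) with $|\hat{\boldsymbol\varepsilon}-\boldsymbol\varepsilon|^2=O_p(n)$ and $n\le b^{-2\beta-d}$. We obtain $\sum_i\bar\omega_i^2(\hat\varepsilon_i-\varepsilon_i)^2=o_p(1)$. Since $\sum_i\bar\omega_i^2\varepsilon_i^2=O_p(1)$, the second part of (A.13) follows. ∎

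### A.2. Proof of theorems

**Proof of Theorem 1.** By Lemma 4(c), $\sum_i\bar\omega_i^4\to_p0$. Given $(\mathbf X,\mathbf Z)$, the errors are independent and centered, with bounded fourth moments and variances bounded below. Lyapunov's theorem and (A.13) give $T_n\to_d\mathcal N(0,1)$. The sum $\sum_i\bar\omega_i^2\varepsilon_i^2$ has conditional mean $W_n/|\omega|^2\ge c$ and conditional variance at most $C\sum_i\bar\omega_i^4$. Hence $\hat W_n/W_n\to_p1$, and the result for $\hat T_n$ follows. ∎

**Proof of Theorem 2.** Pass to a subsequence along which $k^d/n\ge c$.

(a) The Paley–Zygmund inequality gives $\Pr(|\varepsilon_i|\ge c\mid\mathbf Z)\ge c$. The errors are independent given $\mathbf Z$, so Lemma 4(d) implies $\max_i|\bar\omega_i\varepsilon_i|\gtrsim_p1$. Also $\sum_i\bar\omega_i^2\varepsilon_i^2=O_p(1)$. With the convention $0/0=0$, put
$$\xi_i=\frac{\bar\omega_i\varepsilon_i}{(\sum_j\bar\omega_j^2\varepsilon_j^2)^{1/2}},\qquad T_n^\circ=\sum_i\xi_i .$$
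Then $\hat T_n=T_n^\circ+o_p(1)$ by (A.13), and $\liminf\mathrm E\sum_i\xi_i^4>0$.

Given $\mathbf Z$ and all the $|\varepsilon_i|$, the variable $T_n^\circ$ is a Rademacher sum whose squared coefficients add to at most one. Its eighth moment is therefore bounded, and
$$\mathrm E(T_n^\circ)^4\le3-2\,\mathrm E\sum_i\xi_i^4 .$$
Convergence to $\mathcal N(0,1)$ would force the left side to tend to 3, which is impossible.

(b) Here $T_n=\sum_i\bar\omega_i\varepsilon_i/\sigma+o_p(1)$, with $\sigma^2=\mathrm E\varepsilon_1^2$. The sum has bounded eighth moment. Its fourth moment is $3+(\mathrm E\varepsilon_1^4/\sigma^4-3)\,\mathrm E\sum_i\bar\omega_i^4$, which stays away from 3 by Lemma 4(d). ∎

**Proof of Theorem 3.** Eventually $\delta=N^{-1/d}$, and $\delta/\eta\to\infty$. Put $u_i=t_i/\delta=n^{1/d}(z_i-z_0)$. Since $A_n=Nb^q\delta^p$,
$$A_n\omega_i=\phi^\delta(u_i)+\delta^pe(t_i).$$
By Lemma 4, $\sum_i\delta^{2p}e(t_i)^2=o_p(1)$ and $A_n|\omega|=O_p(1)$. The function $e$ depends only on $\mathbf Z$. Thus (A.13) yields
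$$(A_n\Delta_n,\;A_n^2\hat W_n)=\Big(\sum_i\xi_i,\ \sum_i\xi_i^2\Big)+o_p(1),\qquad \xi_i=\phi^\delta(u_i)\varepsilon_i .$$

The $\xi_i$ are i.i.d. and centered. Fix $\zeta_1,\zeta_2\in\mathbb R$ and put $\Psi(x)=\exp(\mathrm i\zeta_1x+\mathrm i\zeta_2x^2)-1-\mathrm i\zeta_1x$. Then $|\Psi(x)|\le C\min(|x|,x^2)$. The joint characteristic function of the two sums is $(1+I_n/n)^n$, where
$$I_n=\iint\Psi\{\phi^\delta(u)x\}\,F_{z_0+n^{-1/d}u}(dx)\,f(z_0+n^{-1/d}u)\,du .$$

By Lemma 3(c), every subsequence has a further subsequence along which $\phi^\delta\to\Phi$ almost everywhere, with a majorant that is integrable on $B_1$ and square integrable outside it. The inner integral converges for almost every $u$, by Assumption 3 and the fourth-moment bound. Dominated convergence gives
$$I_n\to f(z_0)\iint\Psi\{\Phi(u)x\}\,F_{z_0}(dx)\,du ,$$
which is the logarithm of the characteristic function of $(U,V)$.

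The Lévy measure of $U$ is the image of $f(z_0)\,du\otimes F_{z_0}$ under $(u,x)\mapsto\Phi(u)x$. Polar coordinates and homogeneity give the stated tails. This measure is infinite, so $V>0$ almost surely and $\hat T_n\to_dU/\sqrt V$.

Finally, let $X_i=\Phi(Z_i)\epsilon_i$ be i.i.d., where $Z_i$ is uniform on the centered ball of volume $1/f(z_0)$ and $\epsilon_i\sim F_{z_0}$ is independent of $Z_i$. Since $n^{-1/\alpha}X_i=\Phi(n^{1/d}Z_i)\epsilon_i$, the same calculation shows that $\sum_iX_i/(\sum_iX_i^2)^{1/2}\to_dU/\sqrt V$. By Giné et al. [6], such a ratio converges to $\mathcal N(0,1)$ only if $X_1$ is in the domain of attraction of a normal law. That is not the case here, because $\Pr(|X_1|>x)\asymp x^{-\alpha}$ as $x\to\infty$, with $\alpha<2$. ∎

**Proof of Corollary 1.** Here $L$ is the negative Laplacian, so $\Phi(u)$ is a positive multiple of $|u|^{2-d}$ and $\alpha=d/(d-2)$. Thus $c_-/c_+=\{\varpi/(1-\varpi)\}^{\alpha-1}\to0$. The event $\{|U|\le t\sqrt V\}$ is unchanged by scaling, so we may take $c_+=1$. The event is closed, and the characteristic function of $(U,V)$ is continuous in $c_-$. By the portmanteau theorem it suffices to treat $c_-=0$.

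Fix $x>0$. The probability that some jump exceeds $x$ is at most $x^{-\alpha}$. If none does, then
$$U=U_x-\frac{\alpha}{\alpha-1}x^{1-\alpha},\qquad V=V_x,$$
where $U_x$ is the compensated sum of the jumps in $(0,x]$ and $V_x$ is the sum of their squares. We have $\mathrm EU_x^2=\mathrm EV_x=\alpha x^{2-\alpha}/(2-\alpha)$. Markov's inequality applied to $(|U_x|+t\sqrt{V_x})^2$ gives
$$\Pr(|U|\le t\sqrt V)\le x^{-\alpha}+\frac{(1+t)^2(\alpha-1)^2}{\alpha(2-\alpha)}\,x^\alpha .$$
The minimum over $x$ is $2(1+t)(\alpha-1)/\sqrt{\alpha(2-\alpha)}=4(1+t)/\sqrt{d(d-4)}$. ∎

**Proof of Theorem 4.** By passing to subsequences, we may assume that the hypothesis of Lemma 4(c) or of Lemma 4(d) holds. Let $d_2$ be the quadratic Wasserstein distance. By Assumptions 1(b) and 3(a), $F_{z_0}$ is centered and nondegenerate, and $d_2(F_z,F_{z_0})$ is bounded and tends to zero as $z\to z_0$. Hence (A.12) gives
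$$\sum_i\bar\omega_i^2\,d_2^2(F_{z_i},F_{z_0})\to_p0.$$

The size of $\{i:|t_i|<1\}$ diverges in probability. Given this set, its errors are i.i.d. from a law that tends weakly to $F_{z_0}$ and has bounded fourth moment. Their empirical law thus tends to $F_{z_0}$ in $d_2$, in probability. By the last assertion of Lemma 6, $d_2(\hat F,F_{z_0})\to_p0$.

Let $H_n$ be the distribution function, given $\mathbf Z$, of $\sum_i\bar\omega_i\epsilon_i$, where the $\epsilon_i$ are independent draws from $F_{z_0}$. Couple the centered summands term by term, as in [3]. This shows that the law of $\sum_i\bar\omega_i\varepsilon_i$ given $\mathbf Z$, and the bootstrap law of $\sum_i\bar\omega_i\varepsilon_i^*$, are both within $o_p(1)$ of $H_n$ in $d_2$.

Let $\mathcal Q_n(x)$ be the largest mass that $H_n$ gives to a closed interval of length $x$. We claim that
$$\lim_{x\downarrow0}\ \limsup_n\ \mathrm E\,\mathcal Q_n(x)=0. \tag{A.16}$$
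In the case of Lemma 4(c), this follows from the central limit theorem. In the case of Lemma 4(d), we use the Kolmogorov–Rogozin inequality [19]. It states that the concentration function of a sum of independent variables is at most $C\{\sum_i(1-\mathcal Q^{(i)}(x))\}^{-1/2}$, where $\mathcal Q^{(i)}$ are the concentration functions of the summands. If $j$ of the $|\bar\omega_i|$ exceed $c'$, it gives $\mathcal Q_n(x)\le Cj^{-1/2}$ for $x\le c'x_0$, where $x_0>0$ and $C$ depend only on $F_{z_0}$. Since $j$ is arbitrary, (A.16) follows.

If $d_2(H,H_n)\le\epsilon$, then $\sup|H-H_n|\le\mathcal Q_n(x)+\epsilon^2/x^2$. By (A.13) and (A.16), the distribution function of $\Delta_n/|\omega|$ given $\mathbf Z$, and the bootstrap distribution function of $\sum_i\bar\omega_i\varepsilon_i^*$, are therefore both uniformly within $o_p(1)$ of $H_n$. The largest jump of $H_n$ is also $o_p(1)$.

For each small $\epsilon>0$, it follows that $\hat c_\zeta/|\omega|$ lies between $H_n^{-1}(\zeta-\epsilon)$ and $H_n^{-1}(\zeta+\epsilon)$ with probability tending to one. These two bounds depend only on $\mathbf Z$. The probabilities that $\Delta_n/|\omega|$ falls below them, strictly or not, tend to $\zeta-\epsilon$ and $\zeta+\epsilon$. Hence $\Pr(\Delta_n<\hat c_\zeta)$ and $\Pr(\Delta_n\le\hat c_\zeta)$ both tend to $\zeta$. The same holds for $\zeta'$, which proves the theorem. ∎
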